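# MVG-CRPS: A One-Inequality Proof of Strict Propriety

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss function for probabilistic forecasting should be minimized, in expectation, by the true distribution alone. Zheng and Sun (2024) established this property for MVG-CRPS, a score for multivariate Gaussian (MVG) forecasts that sums the continuous ranked probability score (CRPS) along the principal axes of the forecast. However, their proof imports four results: strict propriety of the univariate CRPS, the Schur–Horn theorem, Karamata's inequality, and the equality case of Schur–Horn. We give a short proof that needs none of them. Its only inequality is $|r|\ge\pm r$, and the equality case says directly that the forecast is the true distribution. The proof covers all dimensions, singular covariances, and any choice of eigenvectors.

## 1 Introduction

Probabilistic forecasting describes a future observation by a distribution, and forecasting models are often fitted by minimizing a scoring rule. This practice rests on strict propriety: an incorrect forecast must have a larger expected score than the correct one.

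Zheng and Sun (2024) introduced MVG-CRPS as a closed-form loss for correlated Gaussian outputs. Their main theorem states that it is strictly proper among Gaussian distributions. The difficulty is that the forecast chooses the axes along which it is scored, so one must show that nothing is gained by choosing the wrong axes. The original proof, which is the only earlier one we know, has two stages. It first optimizes the marginal forecasts along fixed axes, and then compares different axes by majorization. Each stage needs its own equality analysis.

We replace both stages by one step. Each absolute error $|r|$ is bounded below by $sr$, where $s$ is the sign the error would have if the forecast were correct. This bound is linear in the observation, and its expectation, summed over the axes, is a trace that does not depend on the forecast. Our contributions are:

- We prove the full theorem from the definition of the score, using only basic linear algebra and the independence of orthogonal components of a standard Gaussian vector.
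- We settle the mean, the eigenvalues and the eigenvectors with a single equality condition.

The complete proof is in Appendix §A, which can be read on its own.

## 2 Related Work

### 2.1 Probabilistic Forecasting

Gaussian output layers are a common way to represent dependence between time series, as in GPVar (Salinas et al., 2019). For scalar Gaussian forecasts, Gneiting et al. (2005) used the closed form of the CRPS as a training criterion. MVG-CRPS carries this approach over to vectors by diagonalizing the predicted covariance.

### 2.2 Scoring Rules

A scoring rule $\mathcal L$ is proper on a class of distributions if $\mathbb E_{\mathbf z\sim P}\,\mathcal L(Q,\mathbf z)\ge \mathbb E_{\mathbf z\sim P}\,\mathcal L(P,\mathbf z)$ for all $P,Q$ in the class. It is strictly proper if equality forces $Q=P$. The CRPS (Matheson and Winkler, 1976) is strictly proper among distributions on $\mathbb R$ with a finite mean. Gneiting and Raftery (2007) and Waghmare and Ziegel (2025) review the theory.

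Several multivariate scores inherit propriety from the univariate case. Pic et al. (2025) aggregate scores over fixed transformations of the outcome, and Roordink and Hess (2023) sum the CRPS over a fixed list of conditional distributions. These arguments do not cover MVG-CRPS, whose transformation varies with the forecast. Zheng and Sun (2024) handle this dependence with the Schur–Horn theorem (Horn, 1954), its equality case (Horn and Johnson, 2012, Theorem 4.3.45), and Karamata's inequality. The score and the theorem are theirs.

Our ingredients are also classical. Bounding an absolute value by a well-chosen sign is the usual duality argument for $L^1$ problems. The identity $\mathbb E[x\operatorname{sign}(x-y)]=\frac12\mathbb E|x-y|$ for independent copies $x,y$ is a form of the covariance formula for Gini's mean difference (Stuart, 1954; Lerman and Yitzhaki, 1984). The correlation of a Gaussian vector with a function of one of its projections is computed as in Bussgang (1952). We derive the facts we need directly, and our contribution is their use in this proof.

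## 3 Our Method

### 3.1 MVG-CRPS

We use the same definition of the CRPS as Zheng and Sun:

$$
\operatorname{CRPS}(F,v)=\mathbb E|Y-v|-\tfrac12\,\mathbb E|Y-Y'|,
$$

where $Y,Y'$ are independent with law $F$. Let $x,y$ be independent standard Gaussians and set $c=\frac12\mathbb E|x-y|$. The value $c=1/\sqrt\pi$ will not be needed. For $\sigma\ge0$, the definition reads

$$
\operatorname{CRPS}\big(\mathcal N(0,\sigma^2),v\big)=\mathbb E_y|v-\sigma y|-c\sigma. \tag{1}
$$

Given a forecast $Q=\mathcal N(\boldsymbol\mu_q,\boldsymbol\Sigma_q)$ on $\mathbb R^N$, choose an orthonormal eigenbasis $\mathbf u_1,\dots,\mathbf u_N$ of $\boldsymbol\Sigma_q$, with eigenvalues $\sigma_1^2,\dots,\sigma_N^2$ and $\sigma_i\ge0$. The MVG-CRPS is

$$
\mathcal L(Q,\mathbf z)=\sum_{i=1}^N\operatorname{CRPS}\big(\mathcal N(0,\sigma_i^2),v_i\big),
\qquad v_i=\mathbf u_i^\top(\mathbf z-\boldsymbol\mu_q). \tag{2}
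$$

When $\sigma_i>0$, Eq. (1) shows that the $i$th term equals $\sigma_i\operatorname{CRPS}(\mathcal N(0,1),v_i/\sigma_i)$, the whitened form used in training.

### 3.2 A Sign as a Lower Bound for the Score

Write the observation as $\mathbf z=\boldsymbol\mu_p+\boldsymbol\Sigma_p^{1/2}\mathbf g$, where $\mathbf g$ is standard Gaussian. Throughout, matrix square roots are the symmetric positive semidefinite ones.

If the forecast were correct, the error $v_i-\sigma_i y$ would equal $\sigma_i(\mathbf u_i^\top\mathbf g-y)$. This suggests setting $s_i=\operatorname{sign}(\mathbf u_i^\top\mathbf g-y)$ and using

$$
|v_i-\sigma_i y|\ \ge\ s_i\,(v_i-\sigma_i y)
$$

for every forecast, correct or not. On taking expectations, the means drop out because $s_i$ is centered, and $\sigma_i$ cancels against the last term of Eq. (1). What remains is $c\,\mathbf u_i^\top\boldsymbol\Sigma_p^{1/2}\mathbf u_i$. These numbers have the same sum in every orthonormal basis, so the axes drop out as well (see Appendix §A).

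## 4 Illustration

### 4.1 Toy Example

Take the true covariance $\boldsymbol\Sigma_p=\begin{bmatrix}1&0.8\\0.8&4\end{bmatrix}$, used by Zheng and Sun following Roordink and Hess. Forecast the correct mean, but with covariance $\operatorname{diag}(1,4)$. The forecast is scored along the coordinate axes, where both of its marginals are correct, and its expected score is $c+2c=3c$.

The sign bound detects the missing correlation. Here $v_1\approx0.962\,g_1+0.272\,g_2$, so $v_1-y$ and $g_1-y$ have opposite signs with positive probability, and the bound is strict. The two lower bounds sum to $c\operatorname{tr}\boldsymbol\Sigma_p^{1/2}\approx2.944\,c$, the expected score of the correct forecast.

### 4.2 Comparison with the Original Proof

| Step | Zheng and Sun (2024) | This paper |
|---|---|---|
| Bound along one axis | Propriety of the univariate CRPS | $\lvert r\rvert\ge\pm r$ |
| Comparison of axes | Schur–Horn and Karamata | Definition of the trace |
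| Strictness | Univariate strictness, with the equality cases of Karamata and Schur–Horn | An affine function vanishes where it changes sign |

The original argument can also be shortened in a routine way. Its majorization step can be replaced by the standard Cauchy–Schwarz estimate $\|\boldsymbol\Sigma_p^{1/2}\mathbf u_i\|\ge\mathbf u_i^\top\boldsymbol\Sigma_p^{1/2}\mathbf u_i$. That version still assumes the univariate theorem, and it still has two inequalities whose equality cases must be combined. Our proof has one inequality, evaluates no Gaussian integral, and yields the univariate Gaussian theorem as the case $N=1$.

## 5 Conclusion

We derived the strict propriety of MVG-CRPS from the inequality $|r|\ge\pm r$. The proof explains why a forecast may safely choose its own axes: along any axis, the expected score is at least the corresponding diagonal entry of the fixed matrix $c\,\boldsymbol\Sigma_p^{1/2}$.

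Like the original theorem, the result concerns Gaussian outcomes and makes no claim under misspecification. A natural next step is to try the same sign bound on other scores whose axes depend on the forecast.

## Impact Statement

This note gives a new proof of a known theorem and changes no model or training procedure.

## Appendix

### A Strict Propriety of MVG-CRPS

**Theorem A.1** (Zheng and Sun, 2024). *Let $P=\mathcal N(\boldsymbol\mu_p,\boldsymbol\Sigma_p)$ and $Q=\mathcal N(\boldsymbol\mu_q,\boldsymbol\Sigma_q)$ be Gaussian distributions on $\mathbb R^N$, possibly singular. Let $\mathbf u_1,\dots,\mathbf u_N$ be any orthonormal basis with $\boldsymbol\Sigma_q\mathbf u_i=\sigma_i^2\mathbf u_i$ and $\sigma_i\ge0$. The MVG-CRPS*

$$
\mathcal L(Q,\mathbf z)=\sum_{i=1}^N\Big(\mathbb E_y|v_i-\sigma_i y|-c\sigma_i\Big),
\qquad v_i=\mathbf u_i^\top(\mathbf z-\boldsymbol\mu_q),
$$

*where $x,y$ are independent standard Gaussians and $c=\frac12\mathbb E|x-y|$, satisfies*

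$$
\mathbb E_{\mathbf z\sim P}\,\mathcal L(Q,\mathbf z)\ \ge\ \mathbb E_{\mathbf z\sim P}\,\mathcal L(P,\mathbf z),
$$

*with equality if and only if $Q=P$.*

*Proof.* Write $\mathbf z=\boldsymbol\mu_p+\boldsymbol\Sigma_p^{1/2}\mathbf g$, with $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I)$ independent of $y$. Put $x_i=\mathbf u_i^\top\mathbf g$ and $s_i=\operatorname{sign}(x_i-y)$, so that $s_i=\pm1$ almost surely.

The variables $x_i$ and $y$ are independent standard Gaussians, and exchanging them flips $s_i$. Hence

$$
\mathbb E\,s_i=0,\qquad \mathbb E[s_ix_i]=-\mathbb E[s_iy]=\tfrac12\,\mathbb E[s_i(x_i-y)]=c .
$$

The component $\mathbf g-x_i\mathbf u_i$ is centered and independent of $(x_i,y)$, so $\mathbb E[s_i\mathbf g]=c\,\mathbf u_i$. Therefore

$$
\begin{aligned}
\mathbb E\,\mathcal L(Q,\mathbf z)
&\ \ge\ \sum_{i=1}^N\Big(\mathbb E\big[s_i(v_i-\sigma_iy)\big]-c\sigma_i\Big)
=\sum_{i=1}^N\mathbb E[s_iv_i]\\
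&\ =\ c\sum_{i=1}^N\mathbf u_i^\top\boldsymbol\Sigma_p^{1/2}\mathbf u_i
=c\operatorname{tr}\boldsymbol\Sigma_p^{1/2}.
\end{aligned}\tag{3}
$$

The last expression depends only on $P$. It thus suffices to show that Eq. (3) is an equality exactly when $Q=P$.

Equality holds if and only if $s_i(v_i-\sigma_iy)\ge0$ almost surely for every $i$. Conditioning on $\mathbf g$ fixes $v_i$ and $x_i$, and leaves $y$ with a positive density on $\mathbb R$. The requirement is then that the nonincreasing affine function $t\mapsto v_i-\sigma_it$ be nonnegative for $t<x_i$ and nonpositive for $t>x_i$. This happens exactly when it vanishes at $x_i$, that is, when $v_i=\sigma_ix_i$.

Now $v_i$ and $\sigma_ix_i$ are the coordinates of $\mathbf z-\boldsymbol\mu_q$ and $\boldsymbol\Sigma_q^{1/2}\mathbf g$ in the basis $(\mathbf u_i)$. So equality in Eq. (3) is equivalent to

$$
\boldsymbol\mu_p+\boldsymbol\Sigma_p^{1/2}\mathbf g=\boldsymbol\mu_q+\boldsymbol\Sigma_q^{1/2}\mathbf g\quad\text{almost surely}.
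$$

This holds when $Q=P$. Conversely, it forces $Q=P$, because the left side has law $P$ and the right side has law $Q$. ∎
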